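# When is optimal basket liquidation deterministic?

Claude

*Autonomous unpublished manuscript*

## Abstract

We study finite-horizon basket liquidation in the nonlinear impact model of Almgren (2003). The utility function has bounded absolute risk aversion, and the unaffected price is any càdlàg process whose supremum has all exponential moments. Schied and Schöneborn proved that the optimal strategy is deterministic for constant absolute risk aversion (CARA) and Bachelier prices. We find all pairs of utility and price for which it is deterministic at every starting time, basket and wealth. There are three families: CARA utility with independent price increments, affine utility with deterministic drift, and arbitrary utility when all price risk comes from one jump, at a fixed date and independent of the past. If the marginal trading cost has a locally Lipschitz inverse and the price can move arbitrarily far in arbitrarily short initial periods, then determinism at time zero, for an open set of baskets and all wealth levels, already forces a non-affine utility and the price into the first family.

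## 1 Introduction

Large orders are often executed along a schedule fixed before trading begins. Such schedules were derived by Bertsimas and Lo [4] for expected costs, and by Almgren and Chriss [2] and Almgren [1] for a mean-variance criterion. A trader who follows one ignores everything she learns during execution, so it is natural to ask when this costs her nothing.

Schied and Schöneborn [16, Theorem 2.2] showed that it costs nothing if her utility is CARA and prices follow a Bachelier model. Schied, Schöneborn and Tehranchi [18] extended this to Lévy prices by a change of measure; see also Guéant [8] and Løkka and Xu [11]. For Bachelier prices and an infinite horizon, CARA is also necessary [17, 19], and the finite-horizon analogue was conjectured in [16]. Lazgham [9, 10] studied the finite-horizon Bachelier problem for bounded risk aversion and obtained optimal strategies and a viscosity characterization. The gain from adapting to prices or signals has been computed in particular models [3, 5]. We know of no earlier result that identifies the price processes for which a risk-averse investor can do without adaptation.

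Our main result replaces the sufficient conditions of [16, 18] by a necessary and sufficient condition on the pair of utility and price, in the impact model of [16]. We assume bounded absolute risk aversion and exponential moments, but no Markov or semimartingale structure. With two exceptions, risk neutrality and a single scheduled jump, optimal strategies are deterministic for all initial data exactly when the utility is CARA *and* the price has independent increments. For utilities of bounded risk aversion, the conjecture of [16] is the Bachelier case of this statement. A second theorem reaches the same conclusion from one starting time and an open set of baskets, under further conditions on costs and prices.

Sufficiency is a short extension of [18], and the work lies in the converse. We start from a martingale optimality condition of the kind found in Guasoni and Rásonyi [7]. By steering different price paths to the same position, we show that deterministic optimal strategies cannot depend on wealth. Pratt's characterization [12] of CARA by independence of wealth does not apply at this point, since our investor can choose only among the gains of one unknown process. We use Wiener's theorem to replace the utility by complex exponentials, and then recover the conditional Laplace transform of the price increments by concatenating short pieces of optimal strategies.

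## 2 Statement of main results

Fix a deadline $T>0$ and a filtered probability space satisfying the usual conditions. The unaffected price $S$ is an adapted càdlàg process in $\mathbb R^d$, and $\|S\|:=\sup_{t\le T}|S_t|$. A jump at $T$ does not affect revenues, so we take $S_T=S_{T-}$. We say that $S$ has *independent increments* if $S_b-S_a$ is independent of $\mathcal F_a$ whenever $a<b$.

An investor receives a basket $x\in\mathbb R^d$ at time $s<T$. A *strategy* is a progressively measurable selling rate $\xi$ with integrable paths, whose position $X_t=x-\int_s^t\xi_v\,dv$ is bounded in $(t,\omega)$ and satisfies $X_T=0$. Temporary impact costs $f(\xi_t)$ per unit of time. The marked-to-market gain over $[a,b]$ is

$$G_{a,b}(\xi)=X_b\cdot(S_b-S_a)+\int_a^b\big(\xi_v\cdot(S_v-S_a)-f(\xi_v)\big)\,dv. \tag{1}$$

It is additive over adjacent intervals, and equals $\int_a^b X\cdot dS-\int_a^b f(\xi)\,dv$ when $S$ is a semimartingale. Wealth is $R_t=r+G_{s,t}(\xi)$. As in [16], the face value of the basket and the cost of linear permanent impact are absorbed in the constant $r$.

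Let $\mathcal P(s,x,r)$ be the problem of maximizing $\mathbb E[u(R_T)]$ over all strategies, and let $V(s,x,r)$ be its value. An expectation is $-\infty$ if the negative part is not integrable.

**Assumption 2.1** *The following conditions hold throughout.*

1. *$\mathbb E[e^{c\|S\|}]<\infty$ for all $c>0$.*
2. *The function $f$ is nonnegative, strictly convex, continuously differentiable and of superlinear growth, with $f(0)=0$.*
3. *The function $u:\mathbb R\to\mathbb R$ is continuously differentiable, $u'>0$, and for some $A>0$,*
$$0\le\log u'(r)-\log u'(r+z)\le Az\qquad(r\in\mathbb R,\ z\ge0). \tag{2}$$

The conditions on $f$ are those of [16]. For smooth $u$, (2) reads $0\le-u''/u'\le A$. The first condition admits all continuous Gaussian processes and all Itô processes with bounded coefficients, but not geometric Brownian motion. We call $u$ *CARA* if $u'$ is proportional to $e^{-\alpha r}$ with $\alpha>0$, and we write $f^*$ for the convex conjugate of $f$.

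**Theorem 2.2** *The problems $\mathcal P(s,x,r)$ have deterministic solutions for all $(s,x,r)\in[0,T)\times\mathbb R^d\times\mathbb R$ if and only if one of the following holds.*

*(a) $u$ is CARA and $S$ has independent increments.*

*(b) $u$ is affine and $S_t-\mathbb E[S_t]$ is a martingale.*

*(c) There are a deterministic function $m$, a constant $\tau\in(0,T)$, and a random vector $J$ independent of $\mathcal F_s$ for every $s<\tau$, such that*
$$S_t=S_0+m(t)+J\,1_{\{t\ge\tau\}}. \tag{3}$$

*In each case the optimal strategies are unique. Suppose in case (a) that $u(r)=-e^{-\alpha r}$ and that*
$$\log\mathbb E\big[e^{z\cdot(S_b-S_a)}\big]=\int_a^b\kappa(t,z)\,dt \tag{4}$$
*for a continuous function $\kappa$ on $[0,T]\times\mathbb R^d$. Then $V$ is a classical solution of*
$$V_s+\kappa(s,-\alpha x)V+\sup_{\xi\in\mathbb R^d}\big(-\xi\cdot\nabla_xV-f(\xi)V_r\big)=0, \tag{5}$$
$$\lim_{s\uparrow T}V(s,x,r)=\begin{cases}u(r)&\text{if }x=0,\\-\infty&\text{if }x\ne0.\end{cases} \tag{6}$$

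For a Bachelier price with drift $b$ and covariance $\Sigma$, we have $\kappa(s,-\alpha x)V=b\cdot x\,V_r+\frac12x^\top\Sigma x\,V_{rr}$, and varying $s$ amounts to varying the horizon. Thus Theorem 2.2 contains [16, Theorem 2.2], without the condition $b\perp\ker\Sigma$. If $\Sigma\ne0$, case (c) is impossible, which gives the conjectured converse under (2).

Case (b) reflects the known fact that only the drift matters for expected costs; see Schied [15]. Case (c) describes a market whose only uncertainty is one scheduled announcement. It shows that determinism alone does not imply CARA.

The next theorem uses only orders that arrive at time zero.

**Theorem 2.3** *Let $\nabla f^*$ be locally Lipschitz and let $u$ be non-affine. Suppose that $\mathcal P(0,x,r)$ has a deterministic solution for all $r\in\mathbb R$ and all $x$ in a nonempty open set.*

*(i) If $u$ is CARA, then $S$ has independent increments.*

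*(ii) If*
$$\mathbb P\Big[\sup_{t\le h}|S_t-S_0|>n\Big]>0\qquad\text{for all }h\in(0,T]\text{ and }n\in\mathbb N, \tag{7}$$
*then $u$ is CARA and $S$ has independent increments.*

Case (c) shows that (7) cannot simply be omitted. The condition on $f^*$ holds for $f(\xi)=(\xi^\top\Lambda\xi)^{q/2}$ with $\Lambda$ positive definite and $1<q\le2$. Among power laws this range is sharp.

**Example 2.4 (Exponents above two)** Let $d=1$, $T=2$, $u(r)=-e^{-\alpha r}$ and $f(\xi)=|\xi|^q$ with $q>2$. For a Brownian motion $W$, set
$$S_t=W_{t\wedge1}+(1+1_{\{W_1>0\}})(W_t-W_{t\wedge1}).$$
This process satisfies (7) and does not have independent increments. We use trajectories that end in finite time, as in [1]:
$$X_t=a(\tau-t)_+^{\,g},\qquad 0<\tau<1,\qquad g=\frac q{q-2},\qquad a^{q-2}=\frac{\alpha}{q(g+1)g^{q-1}}.$$
The marginal cost $p=f'(-\dot X)$ satisfies $\dot p=-\alpha X$. By Girsanov's theorem, $S-p$ is a martingale under the measure with density proportional to $\exp(-\alpha\int X\,dW)$. Lemma 3.2 below shows that $X$ is optimal. Hence $\mathcal P(0,x,r)$ has a deterministic solution for all $x\in(0,a)$ and all $r$.

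## 3 Proofs

The function $f^*$ is continuously differentiable and superlinear, and $\nabla f^*$ is the inverse of $\nabla f$ [13, Theorems 26.5 and 26.6]. The letter $C$ denotes constants that may change from line to line. Random variables are called *dominated* if their absolute values have a common bound $C(1+\|S\|)$. Exponentials of dominated variables have all moments, which justifies the limits and derivatives taken under expectations below. We call $S$ *random on $[a,b]$* unless $S_v-S_a$ is a.s. constant for each $v\in[a,b]$.

Let $\mathcal U$ be the set of utilities satisfying (2) with $w(0)=0$ and $w'(0)=1$. It is compact for locally uniform convergence of derivatives. Its members satisfy
$$\frac{1-e^{-Az}}A\le w(z)\le z,\qquad e^{-A|z|}\le w'(z)\le e^{A|z|}.$$
Starting with wealth $r$ is the same as starting with wealth $0$ and utility $u_r:=(u(r+\cdot)-u(r))/u'(r)\in\mathcal U$.

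To a deterministic strategy $\xi$ with $\int f(\xi)\,dv<\infty$ and an initial wealth $r$ we attach the measure
$$d\mathbb Q=\frac{u'(R_T)}{\mathbb E[u'(R_T)]}\,d\mathbb P. \tag{8}$$

We record two computations. First, suppose that $\xi=\nabla f^*(p)$ with $p$ deterministic and càdlàg. Put $M=S-p$ and
$$\beta(\xi',\xi)=f(\xi')-f(\xi)-\nabla f(\xi)\cdot(\xi'-\xi),$$
which is positive unless $\xi'=\xi$. For another strategy $\xi'$, with its own initial basket and wealth, (1) gives
$$R_T'-R_T=\ell_t-\int_t^T\beta(\xi'_v,\xi_v)\,dv+\int_t^T(\xi'_v-\xi_v)\cdot(M_v-M_t)\,dv, \tag{9}$$
where $\ell_t:=R'_t-R_t-p_t\cdot(X'_t-X_t)$.

Second, let $\xi$ be any deterministic strategy of finite cost, let $a\in[s,T)$ and $B\in\mathcal F_a$. Perturb $\xi$ by $\varepsilon1_Bk$, where $k$ is bounded and deterministic, has integral zero, and vanishes outside $\{t\ge a:|\xi_t|\le n\}$ for some $n$. The derivative of expected utility at $\varepsilon=0$ is a positive multiple of $\int k_t\cdot\mathbb E_{\mathbb Q}[1_B(S_t-\nabla f(\xi_t))]\,dt$. If no such perturbation is an improvement, then
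$$t\mapsto\mathbb E_{\mathbb Q}\big[1_B(S_t-\nabla f(\xi_t))\big]\quad\text{is a.e. constant on }[a,T]. \tag{10}$$

**Lemma 3.1** *(a) For each $(s,x,r)$ there is a unique best deterministic strategy $\xi^{s,x,r}$. It is characterized by*
$$\xi_t=\nabla f^*(p_t),\qquad p_t=p_s+\mathbb E_{\mathbb Q}[S_t-S_s]. \tag{11}$$

*(b) If $|x|\le K(T-s)$, then $|\xi^{s,x,r}|$ and $|p|$ are bounded by a constant depending only on $K,A,f,S,T$.*

*(c) Let $s_n\to s<T$, $x_n\to x$ and $w_n\to w$ in $\mathcal U$. Suppose that $S_s-S_{s_n}$ converges a.s. to a constant $j$. Then the best deterministic strategies for $w_n$ and $(s_n,x_n,0)$ converge, boundedly and pointwise on $(s,T]$, to the one for $w$ and $(s,x,x\cdot j)$. If $j=0$, then also $p^n_{s_n}\to p_s$.*

**Proof:** Work with a utility $w\in\mathcal U$ and $|x|\le K(T-s)$. The constant selling rate has expected utility at least $-C$. Any deterministic $\xi$ that does as well satisfies
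$$-C\le\mathbb E[G_{s,T}(\xi)]\le\int_s^T\big(2\mathbb E\|S\|\,|\xi_v|-f(\xi_v)\big)dv\le C-\frac12\int_s^Tf(\xi_v)\,dv. \tag{12}$$
These strategies are uniformly integrable, hence relatively weakly compact in $L^1$. Expected utility is concave and, by Fatou's lemma, upper semicontinuous in $L^1$. So a maximizer exists. It satisfies (11) by (10) with $B=\Omega$, and we always take this càdlàg version. Conversely, under (11) the last term of (9) has zero $\mathbb Q$-mean for deterministic $\xi'$. Concavity of the utility then gives optimality and uniqueness.

By (12) the optimal gains are dominated. Hence $d\mathbb Q/d\mathbb P\le e^{C(1+\|S\|)}$ and $|p_t-p_s|\le C$. It follows that
$$K(T-s)|p_s|\ge p_s\cdot x\ge\int_s^T\big(f^*(p_v)+f(\xi_v)-C|\xi_v|\big)dv\ge\int_s^T\big(f^*(p_v)-C\big)dv.$$
Superlinearity of $f^*$ bounds $p_s$, which proves (b).

For (c), extend the optimizers $\xi^n$ by zero to $[0,T]$. Every subsequence has a further subsequence along which $\xi^n$ converges weakly in $L^2$ and both $\int f(\xi^n)\,dv$ and $p^n_{s_n}$ converge. The gains
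$$\int\xi^n\cdot S\,dv-x_n\cdot S_{s_n}-\int f(\xi^n)\,dv$$
are dominated and converge a.s., so the densities (8) converge in $L^2$. By (11), $p^n_t$ converges for each $t>s$, and so $\xi^n_t$ converges to some $\xi_t$. The limit of the gains is therefore $x\cdot j+G_{s,T}(\xi)$. Equation (11) passes to the limit with $p_s=j+\lim p^n_{s_n}$, and (a) identifies $\xi$. $\square$

Call $(s,x)$ *wealth-free* if one deterministic strategy solves $\mathcal P(s,x,r)$ for every $r$, and in that case write $G^{s,x}$ for its total gain. Call a time $s$ wealth-free if $(s,x)$ is wealth-free for every $x$.

**Lemma 3.2** *(a) A deterministic strategy $\xi$ solves $\mathcal P(s,x,r)$ if and only if $\xi=\nabla f^*(p)$ for a deterministic càdlàg $p$ such that $M=S-p$ is a $\mathbb Q$-martingale on $[s,T]$. It is then the only solution. Moreover, for $t\ge s$ and every bounded deterministic $\xi'$, with any initial basket and wealth,*
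$$\mathbb E[u(R'_T)|\mathcal F_t]\le\mathbb E[u(R_T)|\mathcal F_t]+\mathbb E[u'(R_T)|\mathcal F_t]\Big(\ell_t-\int_t^T\beta(\xi'_v,\xi_v)\,dv\Big). \tag{13}$$

*(b) If $(s,x)$ is wealth-free with strategy $\xi$, then for $s<t<T$ the pair $(t,X_t)$ is wealth-free with strategy $\xi|_{[t,T]}$.*

**Proof:** If $\xi$ is optimal, take $p$ from (11). By (10), right-continuity, and left-continuity at $T$, the function $\mathbb E_{\mathbb Q}[1_BM_t]$ is constant on $[a,T]$ for $B\in\mathcal F_a$. So $M$ is a martingale.

Conversely, suppose that $M$ is a $\mathbb Q$-martingale. It is square-integrable, and the last term of (9) equals $\int_t^T(X'-X)\cdot dM$. Since $X'-X$ is bounded, this term has zero conditional $\mathbb Q$-mean for every strategy $\xi'$. The inequality $u(R_T')\le u(R_T)+u'(R_T)(R_T'-R_T)$ now gives optimality, uniqueness and (13).

In (b), $p=\nabla f(\xi)$ does not depend on $r$. Thus for all $r$, all $s\le a\le b$ and all $B\in\mathcal F_a$,
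$$\mathbb E\big[1_B\,u'(r+G_{s,T}(\xi))(M_b-M_a)\big]=0. \tag{14}$$
For $a\ge t$ this remains true if $r$ is a simple $\mathcal F_t$-measurable variable. By approximation it holds for $r=\rho-G_{s,t}(\xi)$, for any $\rho\in\mathbb R$. This is the martingale condition for $\mathcal P(t,X_t,\rho)$. $\square$

The next lemma replaces $u$ by exponentials. Let $\mathcal M$ be the space of signed measures $\mu$ on $\mathbb R$ such that $|\mu|$ has all exponential moments and $\int u'(r+z)\,\mu(dz)=0$ for all $r$.

**Lemma 3.3** *(a) Let $(t,y)$ and $(t,y+\delta e_i)$, $i=1,\dots,d$, be wealth-free, with rates bounded by $C_0$. If $S$ is random on $[t,t+h]$ and $2C_0h\sqrt d<\delta$, then one of these pairs has a nonconstant gain.*

*(b) Suppose that $u$ is not affine and that some wealth-free pair has a nonconstant gain. Then there are $\alpha>0$ and $\lambda\in\mathbb R$, with $\lambda\ne0$ unless $u$ is CARA, such that*
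$$\int e^{\zeta z}\mu(dz)=0\qquad\text{for all }\mu\in\mathcal M\text{ and }\zeta\in Z:=\{-\alpha,\,-\alpha+i\lambda\}. \tag{15}$$

**Proof:** (a) Let $X^0,X^1,\dots,X^d$ be the positions, and let $M$ belong to $(t,y)$. If all gains are constant, then by (9) the martingales $\int_t^\cdot(X^i-X^0)\cdot dM$ vanish. The matrix with columns $X^i-X^0$ has a bounded inverse on $[t,t+h]$. So $M$ is constant in time there, a contradiction.

(b) The gain of the given pair differs from $G:=\int X\cdot dM$ by a constant. Hence $G$ is nonconstant and $\mathbb E[Gu'(r+G)]=0$ for all $r$. In particular $G$ takes both signs. The function $\alpha\mapsto\mathbb E[e^{-\alpha G}]$ therefore has a minimizer $\alpha\in\mathbb R$, and $\mathbb E[Ge^{-\alpha G}]=0$. Put
$$\varphi(r)=e^{\alpha r}u'(r),\qquad K(z)=\mathbb E[Ge^{-\alpha G};\,G>z]=-\mathbb E[Ge^{-\alpha G};\,G\le z].$$
Up to normalization, $K$ is the zero-bias density [6] of the tilted law of $G$. It is nonnegative, bounded away from zero near the origin, and decays faster than any exponential. By Fubini's theorem,
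$$\int\varphi(r+z)K(z)\,dz=\mathbb E\Big[Ge^{-\alpha G}\int_0^G\varphi(r+z)\,dz\Big].$$
The derivative of the right-hand side is $e^{\alpha r}\mathbb E[Gu'(r+G)]-\varphi(r)\mathbb E[Ge^{-\alpha G}]=0$. So the left-hand side is a constant $c_0>0$. Since $\log\varphi$ is Lipschitz, $\varphi$ is bounded.

This excludes $\alpha<0$, because $u'$ is positive and nonincreasing. If $\alpha=0$, the nonpositive variable $G(u'(r+G)-u'(r))$ has mean zero for every $r$. Then $u'$ is periodic as well as monotone, and $u$ is affine. Hence $\alpha>0$.

For $\mu\in\mathcal M$, the measure $\nu(dz)=e^{-\alpha z}\mu(dz)$ satisfies $\int\varphi(r+z)\,\nu(dz)=0$ for all $r$. Integrating against $K(r)\,dr$ gives $c_0\nu(\mathbb R)=0$, which is (15) for $\zeta=-\alpha$.

If $\varphi$ is constant, then $u$ is CARA and we take $\lambda=0$. Otherwise the support of the distribution $\hat\varphi$ contains points $\pm\lambda\ne0$. Wiener's theorem [14, Theorem 9.3] states that if $\varphi\in L^\infty$, $g\in L^1$ and $g*\varphi=0$, then $\hat g$ vanishes on the support of $\hat\varphi$. Taking for $g$ the reflection of $\nu$ convolved with a Gaussian density gives $\int e^{i\lambda z}\nu(dz)=0$. $\square$

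Both theorems will be reduced to the following statement.

**Lemma 3.4** *Let $u$ be non-affine, let $t_0<T$, and let $\gamma:[t_0,T]\to\mathbb R^d$ be Lipschitz with $\gamma_T=0$. Suppose that for every $T'\in[t_0,T)$ there is $\delta>0$ such that $(t,y)$ is wealth-free whenever $t_0\le t\le T'$ and $|y-\gamma_t|<2\delta$. Then $S$ has independent increments on $[t_0,T]$. If $S$ is random on $[t_0,T]$, then $u$ is CARA.*

**Proof:** We may assume that $S$ is random on $[t_0,T]$. It is then random on some $[t_0,T']$ with $T'<T$, and hence on arbitrarily short subintervals of it. Lemma 3.3 provides the set $Z$. For $\zeta\in Z$ define
$$\Phi^\zeta_t=\mathbb E\big[\exp(\zeta G^{t,\gamma_t})\,\big|\,\mathcal F_t\big].$$
Lemma 3.1(b) gives $|G^{t,\gamma_t}|\le C(T-t)(1+\|S\|)$, so $\Phi_t^\zeta\to1$ in $L^1$ as $t\uparrow T$.

*Step 1: changing the basket.* Fix $T'$, the corresponding $\delta$, and $t\le T'$. For $y$ in the ball $|y-\gamma_t|<2\delta$, let $\pi(y)$ be the initial value $p_t$ for the pair $(t,y)$. It is continuous in $y$ by Lemma 3.1(c). For $y,y'$ in the ball, (13) gives
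$$\mathbb E\big[u(r+\pi(y)\cdot(y'-y)+G^{t,y'})\,\big|\,\mathcal F_t\big]\le\mathbb E\big[u(r+G^{t,y})\,\big|\,\mathcal F_t\big].$$
Iterate this along ever finer subdivisions of the segment from $\gamma_t$ to $y$, in both directions. With $c_t(y)$ the line integral of $\pi$ along that segment, we obtain
$$\mathbb E\big[u(r+c_t(y)+G^{t,y})\,\big|\,\mathcal F_t\big]=\mathbb E\big[u(r+G^{t,\gamma_t})\,\big|\,\mathcal F_t\big]\qquad\text{for all }r.$$
Integrate over $B\in\mathcal F_t$ and differentiate in $r$. This shows that
$$\mathbb P[B,\ c_t(y)+G^{t,y}\in\cdot\,]-\mathbb P[B,\ G^{t,\gamma_t}\in\cdot\,]$$
belongs to $\mathcal M$. By (15),
$$\mathbb E\big[\exp\big(\zeta(c_t(y)+G^{t,y})\big)\,\big|\,\mathcal F_t\big]=\Phi_t^\zeta,\qquad\zeta\in Z. \tag{16}$$

*Step 2: concatenation.* For $t_0\le a<b<T$, call a dominated $\mathcal F_b$-measurable variable $I$ *balanced on $[a,b]$* if there is a real constant $k$ with
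$$\Phi_a^\zeta=\mathbb E\big[e^{\zeta(I+k)}\Phi_b^\zeta\,\big|\,\mathcal F_a\big]\qquad\text{for all }\zeta\in Z. \tag{17}$$
The constant is determined by
$$e^{\alpha k}=\mathbb E[e^{-\alpha I}\Phi_b^{-\alpha}]\big/\mathbb E[\Phi_a^{-\alpha}]. \tag{18}$$
Balance is preserved by adding constants and by summing over adjacent intervals. By (18), it is also preserved under dominated a.s. limits.

Let $b\le T'$ and $|y|\le\delta$, and divide $[a,b]$ into $n$ equal intervals $[a_i,a_{i+1}]$. Let $\xi^i$ be the optimal strategy from $(a_i,\gamma_{a_i}+y)$. These rates are uniformly bounded. For large $n$, the position at $a_{i+1}$ is therefore within distance less than $2\delta$ of $\gamma_{a_{i+1}}$. By Lemma 3.2(b) and (16), the variable
$$G_{a_i,a_{i+1}}(\xi^i)=(\gamma_{a_i}+y)\cdot(S_{a_{i+1}}-S_{a_i})+\int_{a_i}^{a_{i+1}}\xi^i_v\cdot(S_v-S_{a_{i+1}})\,dv+\text{const}$$
is balanced on $[a_i,a_{i+1}]$. The sum of the integrals is dominated and tends to zero by right-continuity of $S$. Summation by parts shows that the sums $\sum_i\gamma_{a_i}\cdot(S_{a_{i+1}}-S_{a_i})$ are dominated and converge to
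$$I_{a,b}:=\gamma_b\cdot S_b-\gamma_a\cdot S_a-\int_a^b\dot\gamma_v\cdot S_v\,dv.$$
Thus $I_{a,b}+y\cdot(S_b-S_a)$ is balanced for $|y|\le\delta$.

For this variable, (18) defines a real-analytic function $k(y)$ on all of $\mathbb R^d$. After integration over $B\in\mathcal F_a$, both sides of (17) are real-analytic in $y$. Hence the variable is balanced for every $y\in\mathbb R^d$ and all $t_0\le a<b<T$.

Given $z\in\mathbb R^d$, apply this on $[a_i,a_{i+1}]$ with $y=z-\gamma_{a_i}$, sum over $i$, and let $n\to\infty$. The terms containing $\gamma$ cancel in the limit. So $z\cdot(S_b-S_a)$ is balanced on $[a,b]$.

*Step 3: conclusion.* Taking $z=0$ and $b\uparrow T$ gives $\Phi_a^\zeta=e^{\zeta m_a}$ for a real constant $m_a$. Writing $\Delta=S_b-S_a$, we therefore have real constants $k(z)$ with
$$\mathbb E\big[e^{\zeta(z\cdot\Delta+k(z))}\,\big|\,\mathcal F_a\big]=1,\qquad z\in\mathbb R^d,\ \zeta\in Z.$$
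For $\zeta=-\alpha$ this says that the conditional Laplace transform of $\Delta$ is deterministic. So $\Delta$ is independent of $\mathcal F_a$. The case $b=T$ follows from $S_T=S_{T-}$.

Suppose that $\lambda\ne0$. Comparing the two values of $\zeta$ shows that $\lambda(z\cdot\Delta+k(z))\in2\pi\mathbb Z$ a.s. For an independent copy $\Delta'$, we get $\lambda z\cdot(\Delta-\Delta')\in2\pi\mathbb Z$ a.s. for all rational $z$, so $\Delta=\Delta'$. All increments are then constant, contrary to assumption. Hence $\lambda=0$ and $u$ is CARA. $\square$

It remains to produce wealth-free pairs. We do this first when all starting times are available.

**Lemma 3.5** *Suppose that every problem $\mathcal P(s,x,r)$ has a deterministic solution. If $t<T$ and $S$ is random on $[0,t]$, then $t$ is wealth-free.*

**Proof:** *Step 1: time consistency.* Fix $s<t<T$, and write $\xi^\theta=\xi^{s,x,r}$ for $\theta=(x,r)$. We claim that, for $\omega$ outside a null set $N_{s,t}$,
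$$\xi^{t,X_t^\theta,R_t^\theta(\omega)}=\xi^\theta|_{[t,T]}\qquad\text{for all }\theta. \tag{19}$$
Put $y=X_t^\theta$. Applying (13) to the problems starting from $(t,y)$ gives
$$\mathbb E\big[u(\rho+G_{t,T}(\xi^\theta))\big]\le\mathbb E\big[u(\rho+G_{t,T}(\xi^{t,y,\rho}))\big]$$
for simple $\mathcal F_t$-measurable $\rho$. By Lemma 3.1(b,c), this extends to $\rho=R_t^\theta$, and switching to $\xi^{t,y,R_t^\theta}$ at time $t$ defines a strategy. That strategy is optimal, so it equals $\xi^\theta$ by uniqueness. This proves (19) a.s. for a countable dense set of $\theta$, and Lemma 3.1(c) extends it to all $\theta$.

*Step 2: comparing two paths.* Fix $y\in\mathbb R^d$ and $T'<T$, and let $s<t\le T'$. For $\omega,\omega'\notin N_{s,t}$ put
$$D_v=(S_v-S_s)(\omega')-(S_v-S_s)(\omega).$$
We claim that if $t-s$ is small, then for every $\rho$ there is $\rho'$ with
$$\xi^{t,y,\rho'}=\xi^{t,y,\rho},\qquad|\rho'-\rho-y\cdot D_t|\le C\int_s^t|D_v|\,dv. \tag{20}$$
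Here $C$ and the bound on $t-s$ depend on $y$ and $T'$, but not on $s,t,\rho,\omega,\omega'$.

Indeed, the bound in Lemma 3.1(b) is uniform in wealth. For small $t-s$, the continuous map
$$\theta\longmapsto\Big(y+\int_s^t\xi^\theta_v\,dv,\ \ \rho-G_{s,t}(\xi^\theta)(\omega)\Big)$$
therefore sends $\{|x-y|\le1\}\times\mathbb R$ into a bounded subset of itself. Brouwer's theorem gives a fixed point, at which $X_t^\theta=y$ and $R_t^\theta(\omega)=\rho$. Then $\rho'=R_t^\theta(\omega')$ satisfies (20), by (19) and (1).

*Step 3: choosing the paths.* Let $S$ be random on $[a,b]$ with $b<T$. We find intervals $[s_n,t_n]\subset[a,b]$ whose endpoints converge to a common limit $t$, and points $\omega_n,\omega_n'\notin N_{s_n,t_n}$, with two properties. First, $S_t-S_{t_n}$ converges a.s. to a constant. Second, the differences $D^n$ and their terminal values $z_n=D^n_{t_n}$ satisfy
$$z_n\ne0,\qquad\sup_n|z_n|<\infty,\qquad\int_{s_n}^{t_n}|D_v^n|\,dv=o(|z_n|). \tag{21}$$

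If the jump $S_t-S_{t-}$ is nonconstant for some $t\in(a,b]$, take $t_n=t$ and $s_n\uparrow t$. Choose two sample points outside $\bigcup_nN_{s_n,t}$ with different jumps at $t$. Then (21) holds for large $n$.

Suppose there is no such $t$. Let $M$ and $\mathbb Q$ belong to $\mathcal P(0,0,0)$, and let $\bar{\mathbb E}$ denote expectation under $\mathbb Q\otimes\mathbb Q$. The process $L=M(\omega')-M(\omega)$ is a martingale, and $c:=\bar{\mathbb E}|L_b-L_a|^2>0$. Divide $[a,b]$ into $n$ intervals $[a_i,a_{i+1}]$ of length $h$, and put
$$Y_i=|L_{a_{i+1}}-L_{a_i}|,\qquad H_i=\int_{a_i}^{a_{i+1}}|L_v-L_{a_i}|\,dv.$$
Then $\sum_i\bar{\mathbb E}Y_i^2=c$ and $\bar{\mathbb E}H_i^2\le h^2\bar{\mathbb E}Y_i^2$. Burkholder's inequality gives $\sum_i\bar{\mathbb E}Y_i^4\le C$, uniformly in $n$. So for a large $K$ independent of $n$,
$$\sum_i\bar{\mathbb E}\big[4h^2Y_i^21_{\{Y_i\le K\}}-H_i^2\big]\ge h^2\big(3c-4CK^{-2}\big)>0.$$
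For some $i$, the event $\{0<Y_i\le K,\ H_i<2hY_i\}$ thus has positive probability. Choosing this interval and a pair of sample points in this event gives (21). Along a subsequence, $t_n$ converges monotonically to some $t$. Then $S_t-S_{t_n}$ converges to zero or to the jump at $t$, which is constant.

*Step 4: this time $t$ is wealth-free.* Put $n'=\lceil1/|z_n|\rceil$. Along a subsequence, $n'z_n\to z\ne0$. Given $y$ and $\rho$, apply (20) $n'$ times on $[s_n,t_n]$. By (21) this produces $\rho_n\to\rho+y\cdot z$ with $\xi^{t_n,y,\rho_n}=\xi^{t_n,y,\rho}$. Pass to the limit by Lemma 3.1(c), which shifts both wealths by the same amount. Since $\rho$ is arbitrary,
$$\xi^{t,y,r+y\cdot z}=\xi^{t,y,r}\qquad\text{for all }y\text{ and }r. \tag{22}$$

The period in (22) varies with $y$, and this forces constancy in $r$. Fix $y,r$ and $\eta\in\mathbb R$, and set
$$y_n=y-\frac{\eta z}{n|z|^2},\qquad r_n=r+ny\cdot z=r+\eta+ny_n\cdot z.$$
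Along a subsequence, $u_{r_n}$ converges in $\mathcal U$. By Lemma 3.1(c), $\xi^{t,y,r_n}$ and $\xi^{t,y_n,r_n}$ then have the same limit. By (22), the former equals $\xi^{t,y,r}$. The latter equals $\xi^{t,y_n,r+\eta}$ and converges to $\xi^{t,y,r+\eta}$. So $t$ is wealth-free.

*Step 5: all remaining times.* Now let $t<T$ be any time such that $S$ is random on $[0,t]$. By right-continuity there is a least $b\le t$ such that $S$ is not random on $[b,t]$. Then $b>0$, and $S$ is random on $[a,b]$ for every $a<b$.

If the jump at $b$ is nonconstant, then $b$ is wealth-free by Step 4 and the first case of Step 3. Otherwise these steps give wealth-free times $b_n\le b$ converging to $b$, and $b$ is wealth-free by Lemma 3.1(c).

If $b<t$, fix $y$ and extend the function $p$ belonging to $\xi^{t,y,0}$ by $p_v=p_t+S_v-S_t$ for $v\in[b,t]$. The extension is deterministic. Put $\xi=\nabla f^*(p)$, $x=\int_b^T\xi_v\,dv$ and $r=-G_{b,t}(\xi)$. The measure $\mathbb Q$ is unchanged, and $S-p$ is constant in time on $[b,t]$. By Lemma 3.2(a), $\xi$ solves $\mathcal P(b,x,r)$. Since $(b,x)$ is wealth-free and $X_t=y$, Lemma 3.2(b) shows that $(t,y)$ is wealth-free. $\square$

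With only one starting time, large price moves take the place of Steps 1–4.

**Lemma 3.6** *Assume (7), and suppose that $\mathcal P(0,x,r)$ has a deterministic solution for all $r$ and all $x$ in an open set $O$. Then $(0,x)$ is wealth-free for every $x\in O$.*

**Proof:** For large $n$, the time $\sigma=\inf\{t:|S_t-S_0|>n\}$ is less than $n^{-2}$ with positive probability. On this event, rational $t$ slightly larger than $\sigma$ satisfy $|S_t-S_0|>n-1$ and $\int_0^t|S_v-S_0|\,dv<1/n$. By countability, there are $t_n\in(0,n^{-2})$ and $z_n\in\mathbb R^d$ with $|z_n|>n-2$ such that
$$B_n=\Big\{|S_{t_n}-S_0-z_n|\le1,\ \int_0^{t_n}|S_v-S_0|\,dv\le\frac1n\Big\}\in\mathcal F_{t_n}$$
has positive probability.

Suppose that $\xi=\xi^{0,x,r}$ and $\xi'=\xi^{0,x,r'}$ differ for some $x\in O$. Put $y_n=X_{t_n}+(r-r')z_n/|z_n|^2$, so that $y_n\to x$. For large $n$, the map $\tilde x\mapsto y_n+\int_0^{t_n}\xi_v^{0,\tilde x,r'}dv$ sends the closed unit ball about $x$ into itself. It has a fixed point $x_n$, and $x_n\to x$.

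For large $n$, the strategy $\xi^n=\xi^{0,x_n,r'}$ is thus optimal, and $X^n_{t_n}=y_n$. Uniformly on $B_n$,
$$R^n_{t_n}-R_{t_n}=r'-r+(r-r')\frac{z_n\cdot(S_{t_n}-S_0)}{|z_n|^2}+O(1/n)=O(1/n).$$
Also $X^n_{t_n}-X_{t_n}=O(1/n)$. On the other hand, $\xi^n\to\xi'$ by Lemma 3.1(c), so $\int_{t_n}^T\beta(\xi^n,\xi)\,dv$ and $\int_{t_n}^T\beta(\xi,\xi^n)\,dv$ have positive limits. For large $n$, (13) gives
$$\mathbb E[u(R_T^n)|\mathcal F_{t_n}]<\mathbb E[u(R_T)|\mathcal F_{t_n}]\qquad\text{on }B_n.$$
With the roles of $\xi$ and $\xi^n$ exchanged, it gives the opposite strict inequality. This is a contradiction. $\square$

**Proof of Theorem 2.2:** *Sufficiency.* By (11) and Lemma 3.2, the strategy $\xi^{s,x,r}$ is optimal if and only if $\mathbb E_{\mathbb Q}[S_b-S_a|\mathcal F_a]$ is constant for all $s\le a\le b$. It is then the unique solution. If $u$ is affine, then $\mathbb Q=\mathbb P$, so (b) is both necessary and sufficient.

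In case (a), the density of $\mathbb Q$ is the product of an $\mathcal F_a$-measurable factor and $e^{-\alpha G_{a,T}}$. Since $(G_{a,T},S_b-S_a)$ is independent of $\mathcal F_a$, the criterion holds. In case (c), only $a<\tau\le b$ needs checking. Then both the density and the increment are functions of $J$, which is independent of $\mathcal F_a$.

*Necessity.* Let $u$ be non-affine. If $u$ is CARA, then every pair is wealth-free, and Lemma 3.4 with $t_0=0$ and $\gamma=0$ gives (a).

Suppose that $u$ is not CARA. If $S$ is not random on $[0,T]$, then (c) holds with $J=0$. Otherwise let $\tau<T$ be the infimum of the times $t$ for which $S$ is random on $[0,t]$. All times in $(\tau,T)$ are wealth-free by Lemma 3.5. By Lemma 3.4 with $\gamma=0$, the price is not random on $[t_0,T]$ for any $t_0>\tau$. By right-continuity it is not random on $[\tau,T]$. Hence $\tau>0$, and (3) holds with $J=S_\tau-S_{\tau-}$.

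We must still show that $J$ is independent of $\mathcal F_s$ for $s<\tau$. Given $(y,\rho)$, let $\mathbb Q$ have density proportional to $u'(\rho+y\cdot J)$. Extend the function $p$ belonging to $\xi^{\tau,y,0}$ to $[s,\tau)$ by $p_t=p_\tau+\mathbb E_{\mathbb Q}[S_t-S_\tau]$. The gain of $\nabla f^*(p)$ is $y\cdot J$ plus a constant. For suitable $(x,r)$, this strategy therefore has $R_T=\rho+y\cdot J$ and satisfies (11). It is the best deterministic strategy, hence optimal by hypothesis. Lemma 3.2 gives
$$\mathbb E_{\mathbb Q}[J|\mathcal F_s]=\mathbb E_{\mathbb Q}[J]=:q(y,\rho).$$

For $B\in\mathcal F_s$, the function $F_B(y,\rho)=\mathbb E[1_Bu(\rho+y\cdot J)]$ thus satisfies $\nabla_yF_B=q\,\partial_\rho F_B$. The function $q$ is continuous, and by (2) it is bounded uniformly in $\rho$ for bounded $y$. So the equation
$$\dot\varrho(\theta)=-y\cdot q(\theta y,\varrho(\theta)),\qquad\varrho(1)=\rho,$$
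has a solution on $[0,1]$. Every $F_B(\theta y,\varrho(\theta))$ is constant in $\theta$. It follows that
$$F_B(y,\rho)=\mathbb P[B]\,u(\varrho(0))=\mathbb P[B]\,F_\Omega(y,\rho).$$
Integrate this identity against $\psi(\rho)$, where $\psi\in C_c^\infty(\mathbb R)$. Replace $y$ by $\theta y$ and differentiate $k$ times at $\theta=0$. This gives
$$\Big(\int u\,\psi^{(k)}d\rho\Big)\,\mathbb E\big[(1_B-\mathbb P[B])(y\cdot J)^k\big]=0.$$
A non-affine concave increasing function is not a polynomial, so for each $k$ the first factor is nonzero for some $\psi$. Summing the exponential series yields $\mathbb E[1_Be^{y\cdot J}]=\mathbb P[B]\,\mathbb E[e^{y\cdot J}]$ for all $y$. This proves (c).

*The Cauchy problem.* Assume (a) and (4). Riemann sums and independence give $V=-\exp(-\alpha(r-c(s,x)))$, where
$$c(s,x)=\min\int_s^T\Big(f(\xi_t)+\frac1\alpha\kappa(t,-\alpha X_t)\Big)dt$$
and the minimum is over deterministic strategies. By (4), $S$ has a.s. no jump at any given time. Lemma 3.1 then shows that $c$ and the initial value $p_s$ are continuous in $(s,x)$, and that optimal rates are continuous in time.

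By (13), $c(s,x')\ge c(s,x)+p_s\cdot(x'-x)$. Together with continuity of $p_s$, this gives $\nabla_xc=p_s$. By Lemma 3.2(b), along the optimal strategy,
$$c(s,x)=\int_s^{s+h}\Big(f(\xi_t)+\frac1\alpha\kappa(t,-\alpha X_t)\Big)dt+c(s+h,X_{s+h}).$$
Letting $h\downarrow0$, we find that the right derivative of $c$ in $s$ is $f^*(\nabla_xc)-\kappa(s,-\alpha x)/\alpha$. This function is continuous. So $c$ is continuously differentiable, and (5) follows by substitution.

For $x=0$ the optimal rates stay bounded as $s\uparrow T$, so $c(s,0)\to0$. For $x\ne0$, Jensen's inequality and the last two inequalities in (12) give
$$c(s,x)\ge\frac{T-s}2\,f\Big(\frac x{T-s}\Big)-C\longrightarrow\infty.$$
This proves (6). $\square$

**Proof of Theorem 2.3:** Let $\bar B$ be a closed ball with centre $x_0$ inside the given open set. Every $(0,x)$ with $x\in\bar B$ is wealth-free. This is immediate in (i) and follows from Lemma 3.6 in (ii). Write $\xi^x$, $X^x$, $p^x$ and $M^x$ for the associated objects.

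There is $\alpha>0$ such that each $M^x$ is a martingale under the measure $\mathbb Q^x$ with density proportional to $\exp(-\alpha G^{0,x})$. In (i) this is Lemma 3.2. In (ii), $S$ is random on every $[0,h]$, so Lemma 3.3 applies. By (14), the components of $\mathbb E[1_B(M_b^x-M_a^x);\,G^{0,x}\in\cdot\,]$ belong to $\mathcal M$, and the claim follows from (15).

We show that $x\mapsto X_t^x$ is injective on $\bar B$ for each $t<T$. Suppose that $X_t^x=X_t^{x'}$. By Lemma 3.2 the two strategies agree on $[t,T]$, so $p_T^x=p_T^{x'}$. For $a\in[0,T]$ put
$$H=\int_a^T(\xi_v^{x'}-\xi_v^x)\cdot(S_v-S_a)\,dv.$$
The density $d\mathbb Q^{x'}/d\mathbb Q^x$ is $e^{-\alpha H}$ times a positive $\mathcal F_a$-measurable factor. Hence $\mathbb E_{\mathbb Q^x}[e^{-\alpha H}(M_T^{x'}-M_a^{x'})]=0$. Since $M^x$ is a $\mathbb Q^x$-martingale, this can be written as
$$(p_a^x-p_a^{x'})\,\mathbb E_{\mathbb Q^x}[e^{-\alpha H}]=\mathbb E_{\mathbb Q^x}\big[(e^{-\alpha H}-1)(M_T^x-M_a^x)\big].$$
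We have $|H|\le2\|S\|\int_a^T|\xi^x-\xi^{x'}|\,dv$, and the rates and marginal costs are bounded. As $\nabla f^*$ is locally Lipschitz,
$$|p_a^x-p_a^{x'}|\le C\int_a^T|\xi_v^x-\xi_v^{x'}|\,dv\le C\int_a^T|p_v^x-p_v^{x'}|\,dv.$$
Gronwall's lemma gives $p^x=p^{x'}$, and hence $x=x'$.

Put $\gamma=X^{x_0}$ and fix $T'<T$. By continuity and injectivity,
$$2\delta:=\min\big\{|X_t^x-\gamma_t|:\ t\le T',\ x\in\partial\bar B\big\}>0.$$
Fix $t\le T'$. By invariance of domain, the image of the interior of $\bar B$ under $x\mapsto X_t^x$ is open. By the choice of $\delta$, its intersection with $\{y:|y-\gamma_t|<2\delta\}$ is also closed in that ball, and it contains $\gamma_t$. So the image contains the whole ball. By Lemma 3.2(b), all these pairs $(t,y)$ are wealth-free. Lemma 3.4 with $t_0=0$ now proves both assertions. $\square$
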